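# A Schwarz–Pick Theorem for the Iterative Coefficient in Split Equality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-sets split equality problem (MSSEP) asks for $x\in\bigcap_iC_i$ and $y\in\bigcap_iQ_i$ with $Ax=By$, where the sets are closed and convex and $A,B$ are bounded linear operators between Hilbert spaces. With one pair of sets it is the split equality problem (SEP). For consistent problems, an algorithm of Shi, Chen and Wu converges weakly to a solution under mild conditions on its coefficient. We ask how that solution depends on the coefficient. We prove that the limit, paired with the accumulated residual, is a nonexpansive function of the coefficient for two hyperbolic metrics. When the number of sets and the dimension are unrestricted, this property and Fejér's inequality characterize the curves of limits up to locally uniform approximation, and they give the best modulus of continuity. As a constant coefficient tends to zero, the solution converges if $\operatorname{ran}A+\operatorname{ran}B$ is closed. Without this hypothesis it need not converge, even for the SEP.

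## 1. Introduction and Preliminaries

### 1.1. Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, and closed convex sets $C_i\subset H_1$ and $Q_i\subset H_2$. The MSSEP is to find
$$x\in\bigcap_{i=1}^NC_i,\qquad y\in\bigcap_{i=1}^NQ_i\qquad\text{with}\qquad Ax=By.$$
The case $B=I$ is the multiple-sets split feasibility problem of Censor et al. [1], and the case $N=1$ is Moudafi's SEP [2].

Put $H=H_1\times H_2$, $S_i=C_i\times Q_i$ and $G(x,y)=Ax-By$. We always assume that the solution set $\Gamma=\ker G\cap\bigcap_iS_i$ is nonempty. Shi, Chen and Wu [3] introduced the MSSEP together with the following method.

**Algorithm 1.** Fix $w_0\in H$ and $\gamma>0$ with $\gamma\|G\|^2<2$. With $T=I-\gamma G^*G$ and $i(n)=(n\bmod N)+1$, set
$$u_n=Tw_n,\qquad w_{n+1}=(1-\alpha_n)u_n+\alpha_nP_{S_{i(n)}}u_n .$$

They proved weak convergence to a solution whenever the coefficients $\alpha_n$ stay in a compact subinterval of $(0,1)$. The same holds for compact subintervals of $(0,2)$, and we call such sequences *admissible*. This freedom raises a question: **how does the solution that the algorithm finds depend on the coefficient?** We write $z(\alpha)$ for the limit when $\alpha_n\equiv\alpha$, and call $\alpha\mapsto z(\alpha)$ the *solution curve*.

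The answer involves the hyperbolic distance on $(0,2)$,
$$\delta(\alpha,\beta)=\frac12\left|\log\frac{\alpha(2-\beta)}{\beta(2-\alpha)}\right|,\qquad
\cosh\delta(\alpha,\beta)=\frac{\alpha+\beta-\alpha\beta}{\sqrt{\alpha(2-\alpha)\,\beta(2-\beta)}}. \tag{1}$$
We attach to each run a height $h$, which measures its accumulated residual. Theorem 4 shows that $(z,h)$ moves nonexpansively in the hyperbolic half-space over $H$. Consequently,
$$\|z(\alpha)-z(\beta)\|\le\sqrt{(1-\kappa)(3-\kappa)}\,\operatorname{dist}(w_0,\Gamma),\qquad \kappa=\frac1{\cosh\delta(\alpha,\beta)}. \tag{2}$$
This needs no regularity assumption, and it extends to variable coefficients.

Our main result is the converse, Theorem 14. If the number of sets and the dimension may grow, then every curve allowed by Theorem 4 and Fejér's inequality is a locally uniform limit of solution curves. In particular, (2) is sharp in this class for every $\alpha$ and $\beta$.

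In Algorithm 1 a small coefficient slows the projections but leaves the step $T$ unchanged. This makes the endpoint $\alpha=0$ delicate. The limit $z(0+)$ exists when $G$ has closed range (Theorem 7), but there are SEPs whose solution curve keeps returning close to every solution (Theorem 10).

The closest earlier results that we know are of three kinds. Stability theorems for relaxed iterations show that convergence survives summable errors [4, 5], but changing the coefficient need not produce summable errors. The estimates of Kobayashi [6] and of Nochetto, Savaré and Verdi [7] compare discretizations of one evolution equation. Our method of adding two variational inequalities comes from that tradition. Bolte, Pauwels and Vaiter [8] differentiate nonsmooth iterations with respect to parameters under a contraction hypothesis, which is unavailable when $\Gamma$ has more than one point. The role of relaxation in *inconsistent* problems is studied in [9, 10]. To our knowledge, neither (2) nor the characterization has appeared before, even for ordinary cyclic relaxed projections.

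### 1.2. Preliminaries

Throughout, $p_0=P_\Gamma w_0$, $D=\|w_0-p_0\|$, and
$$\Phi(z)=\inf_{p\in\Gamma}\left(\|w_0-p\|^2-\|z-p\|^2\right).$$
For a run of Algorithm 1 we put
$$r_n=u_n-P_{S_{i(n)}}u_n,\qquad \mu_n=\sqrt{\alpha_n(2-\alpha_n)}\,\|r_n\|,\qquad h=\Big(\sum_{n\ge0}\mu_n^2\Big)^{1/2}.$$
We call $h$ the *height* of the run.

**Lemma 2.** *Let $S$ be nonempty, closed and convex, let $r=u-P_Su$ and $r'=u'-P_Su'$, and let $\alpha,\beta>0$. Then*
$$\begin{aligned}\|(u-\alpha r)-(u'-\beta r')\|^2\le{}&\|u-u'\|^2-\alpha(2-\alpha)\|r\|^2-\beta(2-\beta)\|r'\|^2\\&+2(\alpha+\beta-\alpha\beta)\langle r,r'\rangle .\end{aligned}$$

*Proof.* The left side equals
$$\|u-u'\|^2-2\alpha\langle r,u-u'\rangle-2\beta\langle r',u'-u\rangle+\|\alpha r-\beta r'\|^2 .$$
The variational inequality for $P_S$ gives $\langle r,u-u'\rangle\ge\langle r,r-r'\rangle$ and $\langle r',u'-u\rangle\ge\langle r',r'-r\rangle$. Substitute these and expand. ∎

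The next lemma is essentially contained in [3]. We include its proof to cover coefficients in $(0,2)$.

**Lemma 3.** *For admissible coefficients and every $p\in\Gamma$,*
$$\|w_{n+1}-p\|^2\le\|w_n-p\|^2-\gamma(2-\gamma\|G\|^2)\|Gw_n\|^2-\mu_n^2. \tag{3}$$
*Moreover, $w_n$ converges weakly to some $z\in\Gamma$, and $h^2\le\Phi(z)\le D^2$.*

*Proof.* Since $Gp=0$, we have $\|u_n-p\|^2\le\|w_n-p\|^2-\gamma(2-\gamma\|G\|^2)\|Gw_n\|^2$. Lemma 2 with $u'=p$ now gives (3).

It follows that $Gw_n\to0$ and $r_n\to0$. Hence $w_{n+1}-w_n\to0$ and $\operatorname{dist}(w_n,S_i)\to0$ for each $i$. All weak cluster points therefore lie in $\Gamma$, and Opial's lemma gives weak convergence. Summing (3) and using weak lower semicontinuity of the norm gives $h^2\le\Phi(z)$. The choice $p=p_0$ shows that $\Phi\le D^2$. ∎

## 2. Dependence on the Coefficient for SEP and MSSEP

This section contains the upper estimates, which hold for every $N$. Recall that the hyperbolic distance $d$ on $H\times(0,\infty)$ is given by
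$$\cosh d\big((z,h),(z',h')\big)=\frac{\|z-z'\|^2+h^2+h'^2}{2hh'} .$$

**Theorem 4.** *Run Algorithm 1 twice on the same problem, with the same $w_0$ and $\gamma$ and with admissible sequences $(\alpha_n)$ and $(\alpha_n')$. Let $\delta=\sup_n\delta(\alpha_n,\alpha'_n)$. The limits and heights satisfy*
$$\|z-z'\|^2+h^2+h'^2\le2hh'\cosh\delta. \tag{4}$$
*Thus either $h=h'=0$ and $z=z'$, or both heights are positive and $d((z,h),(z',h'))\le\delta$.*

*Proof.* Let $c_k=\cosh\delta(\alpha_k,\alpha_k')$. Apply Lemma 2 at each step, use (1) and $\langle r_k,r_k'\rangle\le\|r_k\|\|r_k'\|$, and sum. This gives
$$\|w_n-w_n'\|^2\le\sum_{k<n}\left(2c_k\mu_k\mu_k'-\mu_k^2-\mu_k'^2\right). \tag{5}$$
Let $n\to\infty$. Weak lower semicontinuity and the inequality $\sum_k\mu_k\mu_k'\le hh'$ give (4). ∎

**Corollary 5.** *In Theorem 4, put $\kappa=1/\cosh\delta$. Then*
$$\|z-z'\|\le D\sqrt{(1-\kappa)(3-\kappa)}\le D\delta. \tag{6}$$

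*Proof.* Put $a=\frac12\|z-z'\|$, $b=\|\frac12(z+z')-p_0\|$ and $E=\frac12(h^2+h'^2)$. By (4),
$$2\kappa a^2\le(1-\kappa)E.$$
We use $h^2\le\Phi(z)$ and $h'^2\le\Phi(z')$ twice. First take $p=p_0$ in both. Then take $p=z'$ in the former and $p=z$ in the latter. The parallelogram law gives
$$E\le D^2-a^2-b^2,\qquad E\le(D+b)^2-3a^2 .$$
If $b\ge(1-\kappa)D/2$, the first bound yields
$$(1+\kappa)a^2\le\tfrac14(1-\kappa)(1+\kappa)(3-\kappa)D^2.$$
Otherwise the second yields
$$(3-\kappa)a^2\le\tfrac14(1-\kappa)(3-\kappa)^2D^2.$$
In both cases $4a^2\le(1-\kappa)(3-\kappa)D^2$. Finally,
$$(1-\kappa)(3-\kappa)\le4\,\frac{1-\kappa}{1+\kappa}=4\tanh^2\frac\delta2\le\delta^2. \qquad ∎$$

**Remark 6.** Inequality (5) also gives $\|z-z'\|^2\le\sum_k(c_k^2-1)\mu_k^2$. By dominated convergence, the limit is a norm-continuous function of $(\alpha_n)\in[a,b]^{\mathbb N}$ for the product topology, whenever $[a,b]\subset(0,2)$. The solutions reachable with coefficients in $[a,b]$ therefore form a connected, norm-compact set, even if the iterates converge only weakly.

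The point $\alpha=0$ lies at infinite hyperbolic distance, so it needs a separate argument.

**Theorem 7.** *If $\operatorname{ran}A+\operatorname{ran}B$ is closed, then $z(\alpha)$ converges in norm as $\alpha\downarrow0$.*

*Proof.* Let $\alpha\le1$. Below, $K$ denotes constants independent of $\alpha$. Put $\Pi=P_{\ker G}$ and $v_n=\Pi w_n$, so that $v_{n+1}=v_n-\alpha\Pi r_n$. Since $\operatorname{ran}G=\operatorname{ran}A+\operatorname{ran}B$ is closed,
$$\|u_n-v_n\|=\|T(w_n-v_n)\|\le K\|Gw_n\|.$$
By (3), it follows that
$$\sum_n\left(\|u_n-v_n\|^2+\|v_{n+1}-v_n\|^2\right)\le K. \tag{7}$$

Let $v(t)$ be the piecewise linear curve with $v(k\alpha)=v_{kN}$. It starts at $\Pi w_0$ and tends weakly to $z(\alpha)$. For $k\alpha<t<(k+1)\alpha$,
$$\dot v=-\Pi\sum_{i=1}^N(I-P_{S_i})(v+\xi_i),\qquad \xi_i(t)=u_{kN+i-1}-v(t).$$
Here $\|\xi_i(t)\|$ is at most $\|u_{kN+i-1}-v_{kN+i-1}\|+\sum_{n=kN}^{kN+N-1}\|v_{n+1}-v_n\|$. So (7) gives $\int_0^\infty\|\xi_i\|^2dt\le K\alpha$.

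Define $\tilde v$ and $\tilde\xi_i$ in the same way for a coefficient $\beta\le1$, and put
$$g_i=(I-P_{S_i})(v+\xi_i)-(I-P_{S_i})(\tilde v+\tilde\xi_i).$$
Since $v-\tilde v\in\ker G$ and $I-P_{S_i}$ is firmly nonexpansive,
$$\frac12\frac d{dt}\|v-\tilde v\|^2\le\sum_i\left(\langle g_i,\xi_i-\tilde\xi_i\rangle-\|g_i\|^2\right)\le\frac14\sum_i\|\xi_i-\tilde\xi_i\|^2 .$$
Integration gives $\|z(\alpha)-z(\beta)\|^2\le K(\alpha+\beta)$. ∎

## 3. Solution Curves for SEP

This section gives two examples with $N=1$. In both, $H_2=\mathbb R$, $B=0$, $Q=\{0\}$, $y_0=0$ and $\gamma=\|A\|=1$, so we omit the variable $y$.

By (6), $\|dz/d\alpha\|\le D/(\alpha(2-\alpha))$ wherever the derivative exists. The first example shows that this is asymptotically sharp as $\alpha\downarrow0$.

**Theorem 8.** *Let $\alpha,\theta\in(0,1)$. There is an SEP in which $C$ is a polyhedral cone in $\mathbb R^3$, with an initial point $w_0\notin\Gamma$, such that $z$ is differentiable at $\alpha$ and $\|dz/d\alpha\|\ge\theta D/(2\alpha)$. Hence the bound $D\delta$ in (6) cannot be improved by a constant factor, even for the SEP.*

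*Proof.* Write points as $(q,s)\in\mathbb R^2\times\mathbb R$ and let $A(q,s)=s$, so that $T(q,s)=(q,0)$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. On the open upper half-plane put $f(q)=\|q\|^2/\langle q,e_2\rangle$. This function is convex and positively homogeneous. At a point with polar angle $\varphi$,
$$\nabla f=(\sin2\varphi,-\cos2\varphi)/\sin^2\varphi .$$
The semicircle $q(\varphi)=\frac12(1+\cos2\varphi,\sin2\varphi)$, $0<\varphi<\pi/2$, is therefore an orbit of $\dot q=-f\nabla f$ with $\varphi$ increasing. Along it, $\langle\nabla f,2q-e_1\rangle=0$.

Fix $0<\psi_0<\psi_1<\pi/2$. First run the algorithm from $(q(\psi_0),0)$ with the closed epigraph of $\varepsilon f$ as constraint set. This set is a quadratic cone. The projection of $(q_n,0)$ is $(\bar q_n,\varepsilon f(\bar q_n))$, where
$$q_n-\bar q_n=\varepsilon^2f(\bar q_n)g_n,\qquad g_n=\nabla f(\bar q_n).$$
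Thus $q_n$ is a consistent one-step approximation of the flow, with step $\alpha\varepsilon^2$. Let $\varphi_n$ be the polar angle of $\bar q_n$, and let $M$ be the first index with $\varphi_M\ge\psi_1$. For small $\varepsilon$ this index exists, and $\varphi_M\to\psi_1$ as $\varepsilon\to0$.

Now let $C$ be the intersection of the tangent half-spaces $s\ge\varepsilon\langle g_n,q\rangle$, $0\le n\le M$. This leaves $q_0,\dots,q_M$ unchanged. Each contact point lies strictly inside every different tangent half-space. Hence, for coefficients $\beta$ near $\alpha$ and $n\le M$,
$$q_{n+1}=q_n-\frac{\beta\varepsilon^2\langle g_n,q_n\rangle}{1+\varepsilon^2\|g_n\|^2}\,g_n ,$$
with the $g_n$ held fixed. Differentiating, we see that $\xi_n=2\alpha\,\partial_\beta q_n|_{\beta=\alpha}$ approximates the solution of
$$\dot\xi=-\langle\nabla f,\xi+2q\rangle\nabla f,\qquad\xi(0)=0 .$$
The function $q-e_1$ solves the same differential equation, and distances between solutions do not increase. So, as $\varepsilon\to0$,
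$$\|\xi_M-(q(\psi_1)-e_1)\|\le\sin\psi_0+o(1).$$

It remains to identify the limit. Put $b=(\cos2\varphi_M,\sin2\varphi_M)$, which is orthogonal to $g_M$, and $q^*=\langle q_M,b\rangle b$. For $\beta$ near $\alpha$ we have $\langle q_M,b\rangle>0$. Also $\langle g_n,b\rangle\le0$ for $n\le M$, because $\sin(2\varphi_n-2\varphi_M)\le0$. Thus $(q^*,0)\in C$.

By convexity, the projections of the segment $[q_M,q^*]\times\{0\}$ onto the last half-space all lie in $C$. The remaining iterates therefore move along this segment and converge to $q^*$. Consequently,
$$2\alpha\|dz/d\alpha\|=|\langle\xi_M,b\rangle|\ge\sin^2\psi_1-\sin\psi_0-o(1).$$
Since $0\in\Gamma$, we have $D\le1$. Take $\psi_0$ near $0$, $\psi_1$ near $\pi/2$, and then $\varepsilon$ small. ∎

For the second example we need an estimate for a single tilted half-plane.

**Lemma 9.** *Let $0<\alpha\le\lambda\le1$, $0<\varepsilon\le1$ and $0\le l_0\le1$. In $\mathbb R^2$ put $T(l,s)=(l,(1-\lambda)s)$ and $U=\{s\ge\varepsilon l\}$. Iterate $((1-\alpha)I+\alpha P_U)T$ from $(l_0,0)$. Then the iterates $(l_n,s_n)$ and the points $P_UT(l_n,s_n)$ lie in the triangle $\{0\le s\le\varepsilon l,\ l\le l_0\}$, and $\|(l_n,s_n)\|\le6/(n\alpha\varepsilon^2)$ for $n\ge1$.*

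*Proof.* The triangle is invariant under $T$ and $P_U$. With $g_n=\varepsilon l_n-(1-\lambda)s_n\ge0$, we have
$$l_{n+1}=l_n-\frac{\alpha\varepsilon g_n}{1+\varepsilon^2},\qquad l_{n+1}+\varepsilon s_{n+1}=l_n+\varepsilon s_n-\varepsilon\lambda s_n .$$
Hence $\sum g_n\le2/(\alpha\varepsilon)$ and $\sum s_n\le1/(\lambda\varepsilon)$. Since $\varepsilon l_n\le g_n+s_n$, we obtain $\sum l_n\le3/(\alpha\varepsilon^2)$. The claim follows because $l_n$ is nonincreasing and $s_n\le l_n$. ∎

**Theorem 10.** *Let $\Gamma$ be a closed convex subset of a separable real Hilbert space $X$, with $0\in\Gamma$ and $\|p\|\le1/4$ on $\Gamma$. Let $0<\eta<1$. There is an SEP in a space containing $X$, with solution set $\Gamma$ and an initial point with $D=1$, such that*
$$\liminf_{\alpha\downarrow0}\|z(\alpha)-p\|\le\eta\qquad\text{for every }p\in\Gamma .$$
*If $\operatorname{diam}\Gamma>2\eta$, then $z(\alpha)$ has no limit, even weakly, as $\alpha\downarrow0$.*

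*Proof.* We move a vector through infinitely many dimensions by small turns, a device from [11, 12]. Here the coefficient decides after which turn the orbit exits.

*Step 1: turns and exits.* Let $Z=X\oplus\ell^2$, with standard basis $(e_j)$ in the second summand. Let $\Omega=\Gamma+\ell^2_+$, where $\ell^2_+$ is the nonnegative cone. Choose a sequence $(z_j)$ in $\Gamma$ every tail of which is dense. Choose integers $m_j\ge2$ so large that the numbers
$$R_1=1,\qquad R_{j+1}=R_j\cos^{m_j}\frac{\pi}{2m_j}$$
stay above $3/4$.

*Turn $j$* is the list of half-spaces
$$\{q:\langle q,\sin\varphi\,e_j-\cos\varphi\,e_{j+1}\rangle\le0\},\qquad\varphi=\frac{i\pi}{2m_j},\quad i=1,\dots,m_j.$$
Projecting onto them in order carries $R_je_j$ to $R_{j+1}e_{j+1}$.

*Exit $j$* consists of the two half-spaces
$$\{q:\langle \tfrac12R_je_j-z_j,\ q-z_j-\tfrac12R_je_j\rangle\le0\},\qquad\{q:\langle q,e_j\rangle\le0\}.$$
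They carry $R_je_j$ first to $z_j+\frac12R_je_j$ and then to $z_j$.

For $p\in\Gamma$ we have $\langle z_j,z_j-p\rangle\le1/8\le R_j^2/4$. It follows that all half-spaces of turn $j$ and exit $j$ contain $\Omega\cap e_j^\perp$.

Enumerate the half-spaces as $L_k=\{\ell_k\le0\}$ in the order turn 1, exit 1, turn 2, exit 2, and so on. Here $\ell_k$ is affine with unit gradient, so $\ell_k(q)\le\|q\|$. Note that $\Omega\cap\bigcap_kL_k=\Gamma$.

*Route $j$* consists of turns $1,\dots,j-1$ followed by exit $j$. It gives a polygonal path from $e_1$ to $z_j$. By the preceding observations, the segment belonging to $L_k$ lies in $\Omega$, in the unit ball, and in every earlier half-space $L_i$, $i<k$, except possibly those of turn $j$.

*Step 2: the problem.* Put $\eta_k=2^{-k}\eta/6$. Choose $0<\varepsilon_k\le\eta_k$ decreasing so quickly that
$$2t_k\sqrt{3\varepsilon_k'}\le\eta_k,\qquad\text{where}\quad t_k=\frac6{\varepsilon_k^2\eta_k},\quad\varepsilon_k'=\sum_{i>k}\varepsilon_i. \tag{8}$$
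Let $a_1=1/2$. Given $a_j$, let $n_j$ be the sum of $\lceil t_k/a_j\rceil$ over the two indices $k$ of exit $j$. Choose $0<a_{j+1}\le a_j/2$ with $(1-a_{j+1})^{n_j}\ge1/2$. Set $\lambda_k=a_{j+1}$ if $L_k$ belongs to turn $j$, and $\lambda_k=1$ if it belongs to an exit.

Take $H_1=Z\oplus\ell^2$, $H_3=\ell^2$, $w_0=(e_1,0)$, and
$$A(q,s)=(\sqrt{\lambda_k}\,s_k)_k,\qquad C=\{(q,s):q\in\Omega,\ s_k\ge\varepsilon_k\ell_k(q)\text{ for all }k\}.$$
The solution set is $\Gamma$, and $D=1$. The operator $T$ fixes $q$ and multiplies $s_k$ by $1-\lambda_k$.

*Step 3: a model orbit.* Fix $j$ and let $\alpha=a_j$. Then $\alpha\le\lambda_k$ for every $L_k$ on route $j$. We build a model orbit with one phase for each such $L_k$.

The phase starts at $(q,0)$, where $q$ is the current vertex of the route. It makes $\lceil t_k/\alpha\rceil$ steps with $C$ replaced by $U_k=\{s_k\ge\varepsilon_k\ell_k(q)\}$. It then jumps to $(P_{L_k}q,0)$. By Lemma 9, the jump has length at most $\eta_k$, and the $Z$-components of all projections made in the phase lie on $[q,P_{L_k}q]$.

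We make one modification. At the start of exit $j$, raise $s_i$ to $2\varepsilon_i$ for every index $i$ of turn $j$. Let these coordinates evolve under $T$ through both exit phases, and reset them to zero at the end. The two extra jumps have total length at most $4\sum_i\eta_i$. By the choice of $a_{j+1}$, the raised coordinates satisfy $s_i\ge\varepsilon_i\ge\varepsilon_i\ell_i(q)$ throughout.

Every projection $\bar u=P_{U_k}u$ made by the model thus has its $Z$-component in $\Omega$ and satisfies the constraints with indices at most $k$. Raising each later coordinate $s_i$ to $\varepsilon_i$ shows that $\operatorname{dist}(\bar u,C)\le\varepsilon_k'$. Since $C\subset U_k$ and $\|u-\bar u\|\le1$,
$$\|P_Cu-\bar u\|^2\le\operatorname{dist}(u,C)^2-\|u-\bar u\|^2\le3\varepsilon_k' .$$
A model step therefore differs from a true step by at most $\alpha\sqrt{3\varepsilon_k'}$. By (8), these errors sum to at most $\eta_k$ during the phase.

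All errors and jumps together amount to at most $6\sum_k\eta_k=\eta$. The true iteration map is nonexpansive, so some true iterate is within $\eta$ of $z_j$. By (3), $\|z(a_j)-z_j\|\le\eta$. Since $a_j\to0$ and every tail of $(z_j)$ is dense, the first assertion follows. A weak limit would be within $\eta$ of every point of $\Gamma$, which gives the second. ∎

## 4. Solution Curves for MSSEP

This section proves the converse of Theorem 4. Fix a real Hilbert space $X$, a nonempty closed convex set $\Gamma\subset X$ and a point $w_0\in X\setminus\Gamma$. An *MSSEP over $(\Gamma,w_0)$* is a problem whose space $H$ contains $X$ isometrically and whose solution set is $\Gamma$, with Algorithm 1 started at $w_0$.

**Definition 11.** Let $J\subset(0,2)$. A map $\zeta:J\to\Gamma$ is *liftable* if there is a function $h:J\to[0,\infty)$ such that, for all $\alpha,\beta\in J$,
$$h(\alpha)^2\le\Phi(\zeta(\alpha)), \tag{9}$$
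$$\|\zeta(\alpha)-\zeta(\beta)\|^2+h(\alpha)^2+h(\beta)^2\le2h(\alpha)h(\beta)\cosh\delta(\alpha,\beta). \tag{10}$$

Every solution curve is liftable, by Lemma 3 and Theorem 4.

For the converse it suffices to construct cyclic relaxed projections onto sets $L_1,\dots,L_N$ with intersection $\Gamma$, in some Hilbert space $Z\supset X$. Indeed, take $H_1=H_2=H_3=Z$, $A=B=I$ and $C_i=Q_i=L_i/\sqrt2$, and identify $q\in Z$ with $(q,q)/\sqrt2$. On this diagonal $T=I$ and $P_{S_i}=P_{L_i}$.

Fix $0<a_1<\dots<a_m<2$ and put $c_{ij}=\cosh\delta(a_i,a_j)$. Let $Y=\mathbb R^{m+1}$ and $Z=X\oplus Y$. A *configuration* is an $m$-tuple of points $x_i=y_i+v_i$, with $y_i\in X$ and $v_i\in Y$. Its *shape* is the collection of data
$$y_i,\qquad n_i=\|x_i\|^2,\qquad d_{ij}=\|x_i-x_j\|^2 .$$
A closed convex set $L$ acts on a configuration by $x_i\mapsto(1-a_i)x_i+a_iP_Lx_i$. We call $L$ *allowed* if it is a hyperplane containing $X$, or a closed half-space containing $\Gamma$ in its interior.

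The next lemma is the main step. It interpolates squared distances linearly, as in the leapfrog lemma of discrete geometry (see [13]). Hyperplanes use the differences between the coefficients to push the points apart, and half-spaces then steer the points one at a time.

**Lemma 12.** *Let $(x_i^0)$ and $(x_i^1)$ be configurations, each with linearly independent $Y$-components. Let $h_i>0$ and $b_{ij}=2c_{ij}h_ih_j-h_i^2-h_j^2$. Suppose that, for some $\eta>0$,*
$$\|x_i^1-p\|^2+h_i^2\le\|x_i^0-p\|^2-\eta\quad(p\in\Gamma),\qquad d_{ij}^1\le d_{ij}^0+b_{ij}-2\eta\quad(i\ne j). \tag{11}$$
*Then a finite list of allowed sets carries $(x_i^0)$ to a configuration with the shape of $(x_i^1)$.*

*Proof.* Let $\sigma_t$, $0\le t\le1$, be the linear interpolation of the two shapes. A shape determines the Gram matrix of the $v_i$:
$$V_{ij}=\tfrac12(n_i+n_j-d_{ij})-\langle y_i,y_j\rangle.$$
For some $\omega>0$ and all $t$,
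$$V(\sigma_t)=(1-t)V^0+tV^1+t(1-t)\big(\langle y_i^1-y_i^0,y_j^1-y_j^0\rangle\big)_{ij}\succeq2\omega I .$$

Let $\tau$ be the reciprocal of a large integer. We show that one hyperplane and $m$ half-spaces carry any configuration of shape $\sigma_t$, $t\le1-\tau$, to one of shape exactly $\sigma_{t+\tau}$. This will prove the lemma. All $O$-terms are uniform in $t$. Every intermediate shape is within $O(\tau)$ of $\sigma_t$, so it satisfies $V\succeq\omega I$.

*The hyperplane.* Put $\psi_i=h_i\sqrt{\tau/(a_i(2-a_i))}$. The vector in $\operatorname{span}(v_i)$ whose inner product with each $v_i$ is $\psi_i$ has squared norm $\psi^{\mathsf T}V^{-1}\psi=O(\tau)$. Since $\dim Y>m$, we can add a vector orthogonal to this span to obtain a unit vector $\nu\in Y$ with $\langle\nu,v_i\rangle=\psi_i$.

The allowed hyperplane $\nu^\perp$ sends $x_i$ to $x_i-a_i\psi_i\nu$. By (1), it lowers $\langle x_i,x_j\rangle$ by
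$$(a_i+a_j-a_ia_j)\psi_i\psi_j=\tau c_{ij}h_ih_j .$$
So it fixes $y_i$, lowers $n_i$ by $\tau h_i^2$, and adds $\tau b_{ij}$ to $d_{ij}$.

*The half-spaces.* For $i=1,\dots,m$ in turn, we move $x_i$ alone so as to add
$$\tau(y_i^1-y_i^0),\qquad\tau(n_i^1-n_i^0+h_i^2),\qquad\tfrac\tau2(d_{ij}^1-d_{ij}^0-b_{ij})$$
to $y_i$, to $n_i$ and to each $d_{ij}$ with $j\ne i$, respectively. Each $d_{ij}$ is changed twice, so the resulting shape is $\sigma_{t+\tau}$.

Such a move exists and has displacement $\xi=O(\tau)$. To see this, note that it changes only row and column $i$ of $V$, by $O(\tau)$. Decompose $v_i=v_i^\parallel+v_i^\perp$ relative to the span of the other $v_j$. The new off-diagonal entries determine a new $v_i^\parallel$ within $O(\tau)$ of the old one. Since $\|v_i^\perp\|^2\ge\omega$, multiplying $v_i^\perp$ by a factor $1+O(\tau)$ produces the required diagonal entry.

It remains to realize the move by a half-space. The quantity $\|x_i-p\|^2=n_i-2\langle y_i,p\rangle+\|p\|^2$ is affine in the shape. By (11), the move therefore lowers $\|x_i-q\|^2$ by at least $\tau\eta$ for every $q\in\Gamma\cup\{x_j:j\ne i\}$. For these $q$ and small $\tau$,
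$$\langle\xi,q-x_i\rangle\ge\tau\eta/2>\|\xi\|^2/a_i .$$
Thus $\xi\neq0$, and the half-space $\{q:\langle\xi,q-x_i\rangle\ge\|\xi\|^2/a_i\}$ is allowed and fixes the other points. The projection of $x_i$ onto it is $x_i+\xi/a_i$, so the relaxed step moves $x_i$ by exactly $\xi$. ∎

We can now prove an interpolation theorem of Nevanlinna–Pick type.

**Theorem 13.** *Let $\zeta:\{a_1,\dots,a_m\}\to\Gamma$ be liftable and let $0<\theta<1$. There is an MSSEP over $(\Gamma,w_0)$ such that*
$$z(a_i)=\theta\zeta(a_i)+(1-\theta)p_0,\qquad i=1,\dots,m .$$
*The sets $L_k$ may be taken to be hyperplanes, half-spaces and copies of $\Gamma$ in $X\oplus\mathbb R^{m+1}$.*

*Proof.* Translate and rescale so that $w_0=0$ and $D=1$. Then $\|p_0\|=1$ and $\langle p_0,p\rangle\ge1$ on $\Gamma$. With $h$ as in Definition 11, put
$$z_i=\theta\zeta(a_i)+(1-\theta)p_0,\qquad h_i=\theta h(a_i)+\tfrac12(1-\theta),$$
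and define $b_{ij}$ as in Lemma 12.

*Step 1: strict inequalities.* For $i\ne j$, inequality (10) gives
$$\|z_i-z_j\|^2+(h_i-h_j)^2\le2(c_{ij}-1)\theta^2h(a_i)h(a_j)<2(c_{ij}-1)h_ih_j.$$
That is,
$$\|z_i-z_j\|^2<b_{ij}. \tag{12}$$
For $0\le s\le1-\theta$ and $p\in\Gamma$, convexity of the square and (9) give
$$\begin{aligned}\|sp_0-p\|^2-\|z_i-p\|^2&\ge\theta\big(2\langle\zeta(a_i),p\rangle-\|\zeta(a_i)\|^2\big)+2(1-\theta-s)-(1-\theta)\\&\ge\theta h(a_i)^2+1-\theta-2s\\&\ge h_i^2+\tfrac34(1-\theta)-2s.\end{aligned} \tag{13}$$

*Step 2: separating the runs.* Initially every $x_i$ equals $0$. Let $f_1,\dots,f_m\in Y$ be orthonormal and let $0<\varepsilon<1-\theta$. For $k=m,m-1,\dots,1$ we apply an allowed half-space
$$\{q:\langle q,p_0+f_k\rangle\ge\beta_k\},\qquad 0<\beta_k\le\beta_m=\varepsilon.$$
Before it is applied, we maintain that $x_i=s_ip_0+v_i$ with $v_i\in\operatorname{span}(f_{k+1},\dots,f_m)$, and that
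$$0\le s_1\le\dots\le s_k<\beta_k,\qquad s_i\ge\beta_k\quad(i>k).$$
The half-space fixes $x_i$ for $i>k$. For $i\le k$ it adds $\frac12a_i(\beta_k-s_i)(p_0+f_k)$ to $x_i$, and so multiplies $\beta_k-s_i$ by $1-a_i/2$. These factors are positive and strictly decreasing in $i$. Afterwards, therefore, $0<s_1<\dots<s_k<\beta_k$, and we continue with $\beta_{k-1}=s_k$.

We arrive at a configuration $x_i^0=s_ip_0+v_i$ with $\|v_i\|\le s_i<\varepsilon$. Each $v_i$ is a combination of $f_i,\dots,f_m$ with positive coefficients, so the $v_i$ are linearly independent.

*Step 3: transport.* Put $x_i^1=z_i+\varepsilon f_i$. By (12) and (13), condition (11) holds for some $\eta>0$ once $\varepsilon$ is small. Lemma 12 extends our list of sets so that run $i$ reaches a point of $z_i+Y$.

*Step 4: later cycles.* Choose $r>0$ such that the closed ball of radius $r$ about each $z_i$ lies in all the finitely many half-spaces used so far. The set $\Gamma$ sends $z_i+v$, with $v\in Y$, to $z_i+(1-a_i)v$. Append copies of $\Gamma$, at least one, until every run lies in its ball.

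The sets in the completed list have intersection $\Gamma$. In later cycles the half-spaces do nothing. The hyperplanes change only the $Y$-component and do not increase its norm, while each copy of $\Gamma$ multiplies it by $1-a_i$. Hence run $i$ converges in norm to $z_i$. ∎

**Theorem 14.** *A map $\zeta:(0,2)\to\Gamma$ is a locally uniform limit of solution curves of MSSEPs over $(\Gamma,w_0)$, with no bound on the number of sets or the dimension, if and only if it is liftable.*

*Proof.* Suppose that solution curves converge to $\zeta$. Their height functions lie in the compact product space $[0,D]^{(0,2)}$, so they have a cluster point $h$. Inequality (10) passes to the limit. So does (9), read as one inequality for each $p\in\Gamma$. Thus $\zeta$ is liftable.

Conversely, let $\zeta$ be liftable. Apply Theorem 13 to an increasing sequence of finite sets with dense union in $(0,2)$, letting $\theta\to1$. The resulting solution curves converge to $\zeta$ on that union. The proof of Corollary 5 uses only (9) and (10), so these curves and $\zeta$ are all $D$-Lipschitz for the metric $\delta$. The convergence is therefore locally uniform. ∎

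**Corollary 15.** *(i) For every $\alpha\ne\beta$ in $(0,2)$, the constant in (2) is best possible, already among finite-dimensional MSSEPs with any finite number of polyhedral sets.*

*(ii) If $\Gamma$ lies in the ball of radius $R<D/\sqrt3$ about $p_0$, then every map $(0,2)\to\Gamma$ that is $\sqrt{D^2-3R^2}$-Lipschitz for $\delta$ is a locally uniform limit of solution curves of MSSEPs over $(\Gamma,w_0)$.*

*Proof.* (i) Put $b=(1-\kappa)/2$ and $a=\sqrt{b(1+b)}$. In $X=\mathbb R^2$, let $w_0=(0,1)$ and let $\Gamma$ be the triangle with vertices $0$, $\zeta(\alpha)=(a,-b)$ and $\zeta(\beta)=(-a,-b)$. Then $D=1$. The expression defining $\Phi$ is affine in $p$, and checking the three vertices gives
$$\Phi(\zeta(\alpha))=\Phi(\zeta(\beta))=\kappa(1+b).$$
With $h^2\equiv\kappa(1+b)$, both (9) and (10) hold with equality. Since $2a=\sqrt{(1-\kappa)(3-\kappa)}$, Theorem 13 with $\theta\to1$ proves the claim.

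(ii) For $z,p\in\Gamma$,
$$\|w_0-p\|^2-\|z-p\|^2\ge D^2+\|p-p_0\|^2-\|z-p\|^2\ge D^2-3R^2.$$
Take $h\equiv\sqrt{D^2-3R^2}$. Then (9) holds, and (10) follows from $\delta^2\le2(\cosh\delta-1)$. Apply Theorem 14. ∎

The number of sets in Theorem 13 depends on the data and on $\theta$. We have not characterized the solution curves for a fixed $N$.
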